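\documentclass[11pt,a4paper]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\res}{\mathsf{res}}
\newcommand{\cex}{\mathsf{cex}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Small Counterexamples for Tree Automata Acceptance\\ up to Measurable Defect}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $\epsilon$-acceptance game of Moyasari, Beohar, Grellois and Kupke, played with the averaging distance lifting, the defect of a tree is the measure of the branches that must be changed before a nondeterministic automaton accepts it. We ask how many branches of a tree of large defect have to be exhibited to prove that it is rejected. For deadlock-free automata with $n\ge3$ states and binary trees of height at most $h$ and defect at least $\varepsilon$, where $h\ge64$ and $0<\varepsilon\le\frac12$, our main theorem shows that the logarithm of this number is
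\[
\Theta\!\left(\frac{nh}{n+\log\bigl(1+h/\log(1/\varepsilon)\bigr)}\right)
\]
in the worst case. For fixed $n$ and $\varepsilon$, and finite trees of any shape with at most $N$ leaves, the worst-case number is $N^{\Theta(1/\log\log N)}$. A random search that ignores the labels finds such a counterexample, at the cost of a factor $O(\log\log\log N)$ in the exponent. We deduce that testing read-once formulas with binary gates, over a fixed alphabet of at least three letters, at constant distance and with one-sided error, takes $N^{(\log\log N)^{-1+o(1)}}$ queries in the worst case.

\vspace{1em}
\noindent\textbf{2012 ACM Subject Classification:} Theory of computation $\to$ Tree languages; Theory of computation $\to$ Streaming, sublinear and near linear time algorithms
\end{abstract}

\section{Introduction}

When a model violates its specification, a model checker is expected to return a counterexample, and a counterexample is most useful when it is much smaller than the model. If the model is a finite tree of executions and the specification is a top-down deterministic automaton, one branch is enough. For nondeterministic automata this fails badly. An automaton can check that an even number of leaves carry a given label, and a violation is then visible only when all branches are shown.

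Such a violation is very slight, since changing one leaf repairs it. Moyasari, Beohar, Grellois and Kupke~\cite{MBGK} recently introduced a game that measures how serious a violation is. They prove that the least budget with which Verifier wins, the \emph{defect} of the tree, is the bisimulation distance from the tree to the language of the automaton. When inner nodes are read as fair coins, the defect is a measure of rejected branches. In their two case studies, each rejected branch is a counterexample by itself. In general, however, the set of rejected branches depends on the run. Every run may fail on half of the branches, while each single branch is accepted by some run. This leads to our question:
\[
\text{if a tree has large defect, how many of its branches prove that it is rejected?}
\]
Here a set of branches is a \emph{counterexample} if no accepted tree contains all of them.

The case of words suggests that the answer should depend only on the automaton and the defect. The parity example suggests a fixed power of the size of the tree. Both guesses are wrong. Fix the number $n\ge3$ of states of a deadlock-free automaton and a lower bound $\varepsilon\in(0,\frac12]$ on the defect. For trees of height at most $h$, the number of branches needed in the worst case is then
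\[
2^{\Theta(h/\log h)}.
\]
Our main theorem (Theorem~\ref{thm:main}) also determines how the exponent depends on $n$ and $\varepsilon$, up to an absolute constant factor.

The upper bound is the harder part. A counterexample that enters both children of every node doubles in size at each level. We construct a potential function, averaged over many scales, which shows that one doubling per $\Theta(\log h)$ levels is enough. The reason is that an automaton with few states can obstruct only a few scales at any one node.

A second potential argument shows that a counterexample of almost the same size can be sampled without looking at the labels (Theorem~\ref{thm:search}). Both upper bounds hold for every probability distribution on the branches, and they extend to finite trees of arbitrary shape.

\paragraph*{Related Works}

\textbf{Probabilistic Model Checking.} Carayol, Haddad and Serre~\cite{CHS} study tree automata whose runs may reject a null set of branches. For Markov chains, Han, Katoen and Damman~\cite{HKD} define a counterexample as a set of individually violating paths whose total probability exceeds a threshold. Our counterexamples serve a different purpose. They certify that the tree is rejected, and not that its defect is large. The defect is the hypothesis that allows them to be small.

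\smallskip\noindent
\textbf{Property Testing.} Regular word languages~\cite{AKNS} and oblivious read-once branching programs of bounded width~\cite{Newman} can be tested with a number of queries independent of the input length. So can regular tree languages under edit distance with moves~\cite{MdR}, a metric in which whole subtrees can be relocated cheaply.

The work closest to ours is that of Fischer, Goldhirsh and Lachish~\cite{FGL}. They give one-sided constant-query testers for Boolean read-once formulas of bounded arity. Over four letters they prove lower bounds of the order of the depth of the formula for non-adaptive testers, and of its logarithm for adaptive ones. Their lower bounds also apply to two-sided error, which ours do not. For one-sided error, Corollary~\ref{cor:formulas} gives a far larger lower bound over three letters, and a nearly matching upper bound over every finite alphabet. We know of no earlier sublinear one-sided tester in that generality.

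\smallskip\noindent
\textbf{Search and Decomposition of Trees.} Three of our ingredients are classical. Our sampler is a randomised form of the limited discrepancy search of Harvey and Ginsberg~\cite{HG}. The automata of our lower bound use the halving argument behind Strahler numbers (see~\cite{ELS}). The passage from height to size is tree balancing in the style of Brent~\cite{Brent}.

\paragraph*{Organization}
Section~\ref{sec:prelim} recalls the defect and defines counterexamples. Section~\ref{sec:systems} isolates the properties of automata that our proofs use. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:testing} treats sampling, trees of arbitrary shape, and the testing of formulas.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of~\cite{MBGK}. Throughout, $\log$ is the binary logarithm and $\ln$ the natural one.

\subsection{Trees, Automata and Defect}

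A \emph{binary tree} is a nonempty prefix-closed set $\U\subseteq\{0,1\}^*$ in which every node $w$ has either both children $w.0,w.1$ or none. Its \emph{height} is the greatest length of a node. We say that $v$ is \emph{below} $w$ if $w$ is a prefix of $v$, possibly equal to it. A \emph{labelled tree} $\T=(\U,\ell)$ has labels from $\Sigma_0$ at its leaves and from a disjoint set $\Sigma_2$ at its inner nodes.

An \emph{automaton} $\A=(A,a_0,\Delta)$ has a finite set of states $A$, an initial state $a_0$, and a set of transitions $\Delta(a)\subseteq\Sigma_0\uplus(\Sigma_2\times A\times A)$ for each $a\in A$. It \emph{accepts} $\T$ if there is a map $\rho\colon\U\to A$ with $\rho(\rt)=a_0$ such that $\Delta(\rho(w))$ contains $\ell(w)$ at every leaf $w$, and contains $(\ell(w),\rho(w.0),\rho(w.1))$ at every inner node $w$. All our automata are \emph{deadlock free}, meaning that each $\Delta(a)$ is nonempty. Hence some tree, possibly infinite, is accepted from each state.

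We use the $\epsilon$-acceptance game for the averaging lifting $\mathsf f(x,y)=\frac12x+\frac12y$. At a position $(a,w,\varepsilon)$, Verifier chooses a transition of $a$ and assigns a budget in $[0,1]$ to every pair of a state and a node. If the transition does not carry the label of $w$, this move costs $1$. Otherwise it costs $0$ at a leaf, and the average of the budgets of the two successor pairs at an inner node. The cost must not exceed $\varepsilon$. Falsifier then continues from any pair, with at least the budget assigned to it. Verifier wins if she can play forever.

\begin{definition}
For a finite labelled tree $\T$, let
\[
d(a,w)=\begin{cases}
1&\text{if no transition of $a$ has label $\ell(w)$,}\\
0&\text{if $w$ is a leaf and $\ell(w)\in\Delta(a)$,}\\
\displaystyle\min_{(\ell(w),b,c)\in\Delta(a)}\tfrac12\bigl(d(b,w.0)+d(c,w.1)\bigr)&\text{otherwise.}
\end{cases}
\]
The \emph{defect} of $\T$ with respect to $\A$ is $d(a_0,\rt)$.
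\end{definition}

A budget of $1$ always wins, so induction on the height shows that Verifier wins from $(a,w,\varepsilon)$ iff $\varepsilon\ge d(a,w)$. By~\cite[Theorem~4.1]{MBGK}, the defect is also the least bisimulation distance from $\T$ to an accepted tree. Our proofs use only the recursion above.

\subsection{Counterexamples}

We identify a branch of a finite tree with its leaf.

\begin{definition}\label{def:cex}
Let $S$ be a set of leaves of a finite labelled tree $\T$. A tree $\T'$ \emph{agrees} with $\T$ on $S$ if every prefix of a member of $S$ is a node of $\T'$ and has the same label in both trees. The set $S$ is a \emph{counterexample} if no tree accepted by $\A$ agrees with $\T$ on $S$.

We write $\cex(n,h,\varepsilon)$ for the least $k$ such that, for every deadlock-free automaton with at most $n$ states, every tree of height at most $h$ and defect at least $\varepsilon$ has a counterexample with at most $k$ branches.
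\end{definition}

\begin{remark}
An infinite tree can be cut at depth $h$, giving the new leaves a fresh label that every state accepts. A counterexample for the cut tree is a set of finite paths of the original tree with which no accepted tree agrees. In this sense our upper bounds apply to the defect that an infinite tree incurs in its first $h$ levels.
\end{remark}

\section{Run Systems and Residual Defect}\label{sec:systems}

\subsection{Run Systems}

It is convenient to absorb the labels into the transitions, and to allow any distribution on the branches.

\begin{definition}
A \emph{run system} of \emph{width} $n$ consists of
\begin{enumerate}
\item a finite binary tree $\U$, with a probability distribution $\mu$ on its leaves;
\item a set $Q_w$ of at most $n$ states for each node $w$;
\item a relation $R_w\subseteq Q_w\times Q_{w.0}\times Q_{w.1}$ for each inner node $w$;
\item a set $G_l\subseteq Q_l$ of \emph{good} states for each leaf $l$.
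\end{enumerate}
A \emph{run from $(q,w)$} assigns states to the nodes below $w$, gives $q$ to $w$, and respects the relations. It \emph{fails} at the leaves whose state is not good. A \emph{run} of the system is a run from the root in any of its states, and we require that one exists. The \emph{defect} is the least $\mu$-measure of the failure set of a run. A \emph{counterexample} is a set of leaves that meets the failure set of every run.
\end{definition}

\begin{lemma}\label{lem:translate}
For a deadlock-free automaton $\A$ and a finite labelled tree $\T=(\U,\ell)$, there is a run system on $\U$ of width $|A|+1$ with the same defect and the same counterexamples.
\end{lemma}

\begin{proof}
Let $\mu(l)=2^{-|l|}$. Let $Q_\rt=\{a_0\}$, and $Q_w=A\uplus\{\bot\}$ at all other nodes. The relation $R_w$ consists of the triples $(a,b,c)$ with $(\ell(w),b,c)\in\Delta(a)$, together with all triples $(q,\bot,\bot)$. The good states at a leaf $l$ are those $a\in A$ with $\ell(l)\in\Delta(a)$. The only run from $(\bot,w)$ fails at every leaf below $w$. So the least conditional probability of failure from $(a,w)$ obeys the recursion for $d(a,w)$, and the defects coincide.

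Suppose that a run fails nowhere on $S$. Since $\bot$ propagates downwards, the run uses transitions of $\A$ along the branches in $S$. Each subtree hanging off these branches therefore has a state of $A$ at its root. Replacing each such subtree by one accepted from that state gives an accepted tree that agrees with $\T$ on $S$.

Conversely, take an accepted tree that agrees with $\T$ on $S$. Keep its states at the root, on the branches in $S$ and at the children of their nodes, and use $\bot$ elsewhere. This is a run that fails nowhere on $S$.
\end{proof}

\subsection{Residual Defect}

Fix a run system of width $n$. For an inner node $w$, let $p_{w.i}$ be the conditional probability that a $\mu$-random branch through $w$ passes through $w.i$. If $w$ has probability zero, set $p_{w.0}=p_{w.1}=\frac12$. These numbers define a random descent from every node. Whenever there is a run from $(q,w)$, let $v_w(q)$ be the least probability, over these runs, that the descent from $w$ ends in a failure.

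We measure the progress made by a partial counterexample by the worst state that it has not yet excluded.

\begin{definition}
Let $S$ be a set of leaves below $w$. A state $q\in Q_w$ \emph{survives} $S$ if some run from $(q,w)$ fails nowhere on $S$. The \emph{residual defect} of $S$ is
\[
\res_w(S)=\max\{v_w(q)\mid q\text{ survives }S\},\qquad\text{where }\max\emptyset=0.
\]
\end{definition}

\begin{proposition}\label{prop:res}
Residual defect satisfies the following.
\begin{enumerate}
\item The function $\res_w$ is nonincreasing in $S$ and takes at most $n$ nonzero values, all in $(0,1]$. It vanishes on the set of all leaves below $w$.
\item If $S_i$ is a set of leaves below $w.i$ for $i=0,1$, then
\[
\res_w(S_0\cup S_1)\le p_{w.0}\,\res_{w.0}(S_0)+p_{w.1}\,\res_{w.1}(S_1).
\]
\item If $\res_\rt(S)$ is smaller than the defect, then $S$ is a counterexample.
\end{enumerate}
\end{proposition}

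\begin{proof}
Item 1 is immediate from the definition. For Item 2, let $q$ survive $S_0\cup S_1$ through a run that has state $q_i$ at $w.i$. Then $q_i$ survives $S_i$. Replacing the two subruns by optimal ones shows that $v_w(q)\le\sum_ip_{w.i}v_{w.i}(q_i)\le\sum_ip_{w.i}\res_{w.i}(S_i)$. For Item 3, if $S$ is not a counterexample then some $q\in Q_\rt$ survives it, and $v_\rt(q)$ is at least the defect.
\end{proof}

\section{Large Defect Has Small Counterexamples}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $n\ge3$, $h\ge64$ and $0<\varepsilon\le\frac12$, and put $r=h/\log(1/\varepsilon)$. Then
\[
\log\cex(n,h,\varepsilon)=\Theta\!\left(\frac{nh}{n+\log(1+r)}\right),
\]
where the implied constants are absolute.
\end{theorem}

We begin with the lower bound, which is the easier direction. It uses automata that may excuse a small set of branches, of their own choosing, in each block of levels.

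\begin{lemma}\label{lem:lower}
Let $k,m,B\ge1$, and let $\pi$ be the probability that $m$ fair coins show fewer than $k$ heads. There are a deadlock-free automaton with $k+2$ states and a tree of height $B(m+1)$ such that the defect is $(1-\pi)^B$ and every counterexample has at least $2^{kB}$ branches.
\end{lemma}

\begin{proof}
Let $\Sigma_0=\{\star\}$ and $\Sigma_2=\{\sigma,\#\}$. The states are $0,\dots,k$ and $\top$, the initial state is $k$, and
\begin{align*}
\Delta(0)&=\{(\sigma,0,0),\ (\#,k,k)\},\\
\Delta(i)&=\{(\sigma,i,i-1),\ (\sigma,i-1,i),\ (\#,\top,\top)\}\qquad(1\le i\le k),\\
\Delta(\top)&=\{\star,\ (\sigma,\top,\top),\ (\#,\top,\top)\}.
\end{align*}
Let $\T$ be the complete tree in which every branch reads $(\sigma^m\#)^B\star$. The levels of one factor $\sigma^m\#$ form a \emph{block}.

Siblings in $\T$ have equal subtrees, so the two $\sigma$-transitions of a state $i\ge1$ give the same value in the recursion for $d$. Along a random branch, each $\sigma$ decreases a positive state with probability $\frac12$. A block entered in state $k$ is therefore left in state $\top$ with probability $\pi$, and in state $k$ otherwise. Only $\top$ accepts a leaf, so the defect is $(1-\pi)^B$.

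Now let $|S|<2^{kB}$. Number the blocks $B-1,\dots,0$ from the root, and regard the leaves as block $-1$. We choose transitions from the root downwards, keeping this invariant: a node of block $b$ in a state $i\ne\top$ has fewer than $2^{i+kb}$ members of $S$ below it.

The invariant holds at the root. At a $\sigma$-node in a state $i\ge1$, we give $i-1$ to a child that has at most half of these members below it, and $i$ to the other child. The transitions of state $0$ leave $i+kb$ unchanged, so they also preserve the invariant. Every leaf receives $\top$ or $k$, and in the second case the invariant says that it is not in $S$. We have built a run, in the sense of Lemma~\ref{lem:translate}, that fails nowhere on $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (lower bound)]
Apply Lemma~\ref{lem:lower} with
\[
k=\min\{n-2,\lfloor h/6\rfloor\},\quad u=\lceil\log(2+2r)\rceil,\quad m=3(k+u),\quad B=\lfloor h/(m+1)\rfloor.
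\]
As $r\le h$ and $h\ge64$, we have $m+1\le 3k+7+3\log(1+r)\le h$. Hence $B\ge1$ and $B\ge h/(2(m+1))$.

If $H$ is the number of heads among $m$ coins, Markov's inequality gives
\[
\pi\le2^k\,\mathbb E[2^{-H}]=2^k(3/4)^m\le2^{-u}.
\]
In particular $\pi\le\frac12$, so $1-\pi\ge2^{-2\pi}$. The defect is thus at least $2^{-2\pi h}\ge2^{-h/r}=\varepsilon$. Since $m+1\le10(k+\log(1+r))$, we obtain
\[
\log\cex(n,h,\varepsilon)\ge kB\ge\frac h{20}\cdot\frac{k}{k+\log(1+r)}.
\]
If $k=n-2$, the last fraction is at least $\frac13\,n/(n+\log(1+r))$. Otherwise $k=\lfloor h/6\rfloor\ge\log(1+r)$, and the fraction is at least $\frac12$. The bound follows in both cases.
\end{proof}

The upper bound rests on the following statement about run systems.

\begin{proposition}\label{prop:upper}
Let $0<\eta<\frac12$. A run system of width $n$, height at most $h$ and defect at least $\varepsilon>0$ has a counterexample $S$ with
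\[
\ln|S|\le\frac{\ln(2/\varepsilon)}{\eta}+\frac{50\,nh}{\ln(1/(2\eta))}.
\]
\end{proposition}

Fix the system and $\eta$. We record the trade-off between size and residual defect at a node $w$ by the function
\[
M_w(x)=\min\{\res_w(S)\mid S\text{ a set of leaves below }w,\ |S|<e^x\}\qquad(x\in\mathbb R).
\]
By Proposition~\ref{prop:res}(1), $M_w$ is a \emph{profile}. By this we mean a function
\[
M=\sum_{c\in C}D_c\,\one_{(-\infty,c]},\qquad\text{with }C\subseteq\mathbb R,\ |C|\le n\text{ and all }D_c>0.
\]
The elements of $C$ are the \emph{corners} of $M$, and $\delta_c=D_c/M(c)\in(0,1]$ is the \emph{relative drop} at $c$.

For a scale $\lambda\in[2\eta,1]$ and a bounded function $f\colon\mathbb R\to[0,\infty)$, define
\[
f^\lambda(x)=\sup_{y\le x}f(y)e^{-\lambda(x-y)},\qquad
\|f\|_\lambda=\eta\int_{\mathbb R}f^\lambda(x)\,e^{\eta x}\,dx.
\]
Thus $f^\lambda$ is the least majorant of $f$ that decays at rate at most $\lambda$. The functional $\|\cdot\|_\lambda$ is monotone, subadditive and positively homogeneous. It satisfies $\|f^\lambda\|_\lambda=\|f\|_\lambda$, and translating $f$ to the right by $s$ multiplies it by $e^{\eta s}$.

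For a profile $M$, put $I(M)=\eta\int M(x)e^{\eta x}dx=\sum_cD_ce^{\eta c}$. Integration gives $\|\one_{(-\infty,c]}\|_\lambda=e^{\eta c}\bigl(1+\frac{\eta}{\lambda-\eta}\bigr)\le2e^{\eta c}$. Hence, for every $x$,
\begin{equation}\label{eq:compare}
M(x)e^{\eta x}\le I(M)\le\|M\|_\lambda\le2I(M).
\end{equation}
In the same way, for $0\le t\le1/\lambda$,
\begin{equation}\label{eq:bump}
\|\one_{(c,c+t]}\|_\lambda\le\eta\,e^{\eta(c+t)}\Bigl(t+\frac1{\lambda-\eta}\Bigr)\le\frac{6\eta}{\lambda}\,e^{\eta c}.
\end{equation}

The next lemma estimates the cost of averaging a profile with one of its translates. Drops much larger than $\lambda$ disappear under the majorant, and drops much smaller than $\lambda$ contribute little. The quantity
\[
\kappa_\lambda(M)=\sum_{c\in C}\min\{\delta_c/\lambda,\ \lambda/\delta_c\}
\]
is a weighted count of the drops that are comparable to $\lambda$.

\begin{lemma}\label{lem:smooth}
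Let $M$ be a profile and $0\le t\le1/\lambda$. Suppose that every corner $c$ is either \emph{small}, meaning $\delta_c<\lambda$, or \emph{large}, meaning $\delta_c\ge\lambda e^t$. Then $g(x)=\frac12(M(x)+M(x-t))$ satisfies
\[
\|g\|_\lambda\le\bigl(1+3\eta\,\kappa_\lambda(M)\bigr)\|M\|_\lambda.
\]
\end{lemma}

\begin{proof}
We have $g=M+\frac12\sum_cD_c\one_{(c,c+t]}$. Suppose that $x\in(c,c+t]$ for a large corner $c$. Then $M(x)\le(1-\delta_c)M(c)\le(1-\delta_c)M(x-t)$. Since $\delta_c\ge\lambda e^t\ge2\lambda t$, we get
\[
g(x)\le(1-\delta_c/2)\,M(x-t)\le e^{-\lambda t}M(x-t)\le M^\lambda(x).
\]
At every other $x$, only small corners contribute to the sum. Hence
\[
g\le M^\lambda+\tfrac12\sum_{c\text{ small}}D_c\,\one_{(c,c+t]}
\]
everywhere. By~\eqref{eq:bump},
\[
\|g\|_\lambda\le\|M\|_\lambda+3\eta\sum_{c\text{ small}}\frac{\delta_c}{\lambda}\,M(c)e^{\eta c}.
\]
Finally, $M(c)e^{\eta c}\le\|M\|_\lambda$ by~\eqref{eq:compare}.
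\end{proof}

No single scale need be good at every node, so we average over all of them. Let
\[
L=\ln\frac1{2\eta},\qquad\Psi(M)=\frac1L\int_{2\eta}^1\|M\|_\lambda\,\frac{d\lambda}{\lambda}.
\]
By~\eqref{eq:compare}, every profile satisfies $I(M)\le\Psi(M)\le2I(M)$ and $\|M\|_\lambda\le2\Psi(M)$.

\begin{lemma}\label{lem:step}
At every inner node $w$,
\[
\Psi(M_w)\le\Bigl(1+\frac{50\,n\eta}{L}\Bigr)\bigl(p_{w.0}\Psi(M_{w.0})+p_{w.1}\Psi(M_{w.1})\bigr).
\]
\end{lemma}

\begin{proof}
Within this proof, write $M_i$ for $M_{w.i}$ and $p_i$ for $p_{w.i}$. Fix $\lambda$ and put $\kappa(\lambda)=\kappa_\lambda(M_0)+\kappa_\lambda(M_1)$. Let $t$ be the minimum of $1/\lambda$ and of the numbers $|\ln(\delta_c/\lambda)|$, taken over the corners of both profiles. Then Lemma~\ref{lem:smooth} applies to $M_0$ and to $M_1$, and
\[
e^{-t}\le\kappa(\lambda)+e^{-1/\lambda}\le\kappa(\lambda)+\lambda.
\]

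Let $s=\ln(1+e^{-t})$, so that $e^{x-s}+e^{x-s-t}=e^x$. We may give the larger of these two shares to either child. Proposition~\ref{prop:res}(2) therefore yields both
\begin{align*}
M_w(x)&\le p_0M_0(x-s)+p_1M_1(x-s-t),\\
M_w(x)&\le p_0M_0(x-s-t)+p_1M_1(x-s).
\end{align*}
Their average is $M_w(x)\le\sum_ip_ig_i(x-s)$, where $g_i(x)=\frac12(M_i(x)+M_i(x-t))$. By Lemma~\ref{lem:smooth},
\[
\|M_w\|_\lambda\le e^{\eta s}\bigl(1+3\eta\kappa(\lambda)\bigr)\sum_ip_i\|M_i\|_\lambda.
\]
Now $e^{\eta s}=(1+e^{-t})^\eta\le1+\eta e^{-t}\le\frac32$. So the factor in front of the sum is at most $1+\eta(6\kappa(\lambda)+\lambda)$, and
\[
\|M_w\|_\lambda\le\sum_ip_i\|M_i\|_\lambda+2\eta\bigl(6\kappa(\lambda)+\lambda\bigr)\sum_ip_i\Psi(M_i).
\]

We integrate this against $d\lambda/(L\lambda)$ over $[2\eta,1]$. For every $\delta>0$ we have $\int_0^\infty\min\{\delta/\lambda,\lambda/\delta\}\,d\lambda/\lambda=2$. The two profiles have at most $2n$ corners in total, so $\int\kappa(\lambda)\,d\lambda/\lambda\le4n$. The lemma follows, since $2(24n+1)\le50n$.
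\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
At a leaf $l$ we have $M_l\le\one_{(-\infty,0]}$, so $\Psi(M_l)\le2$. By~\eqref{eq:compare}, Lemma~\ref{lem:step} and induction on the height,
\[
M_\rt(x)\,e^{\eta x}\le\Psi(M_\rt)\le2\exp(50n\eta h/L).
\]
Thus $M_\rt(x)<\varepsilon$ for every $x>\ln(2/\varepsilon)/\eta+50nh/L$. By Proposition~\ref{prop:res}(3), a smallest counterexample has size less than $e^x$ for every such $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (upper bound)]
The set of all leaves is a counterexample, so $\log\cex(n,h,\varepsilon)\le h$. This suffices when $r<16$. For $r\ge16$, apply Proposition~\ref{prop:upper} with $\eta=r^{-1/2}$ to the system of Lemma~\ref{lem:translate}, which has width at most $2n$. We have $\ln(2/\varepsilon)\le2h/r$ and $\ln(\sqrt r/2)\ge\frac14\ln r$. Hence
\[
\ln\cex(n,h,\varepsilon)\le\frac{2h}{\sqrt r}+\frac{400\,nh}{\ln r}=O\Bigl(\frac{nh}{\log(1+r)}\Bigr).
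\]
The two bounds combine because $\min\{h,nh/y\}\le2nh/(n+y)$ for all $y>0$.
\end{proof}

\section{Relating Defect and Testing}\label{sec:testing}

The counterexample of Proposition~\ref{prop:upper} is chosen with full knowledge of the tree. We now show that one of nearly the same size can be found without that knowledge. We then draw two consequences.

\subparagraph{Sampling a counterexample}
Let each inner node $w$ independently choose a \emph{preferred} child, taking $w.i$ with probability $p_{w.i}$. A step to the other child is a \emph{discrepancy}. For $j\in\mathbb Z$, let $S_w(j)$ be the set of leaves reached from $w$ with at most $j$ discrepancies. This set is empty for $j<0$, and its distribution depends only on $\U$ and $\mu$.

\begin{theorem}\label{thm:search}
Consider a run system of width $n$, defect at least $\varepsilon>0$ and height at most $h$, where $h\ge2$. For every integer $J\ge0$, the set $S_\rt(J)$ has at most $\sum_{j\le J}\binom hj$ elements, and it is a counterexample with probability at least
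\[
1-\frac{41\,n^2h}{\varepsilon\,(J+1)\ln h}.
\]
In particular, for fixed $n$ and $\varepsilon$, a sample of $2^{O(h\log\log h/\log h)}$ branches is a counterexample with probability at least $\frac23$.
\end{theorem}

The sampler cannot choose the better child, as we did in Lemma~\ref{lem:step}, so we need a second potential. A \emph{discrete profile} is a nonincreasing function $X\colon\mathbb Z\to[0,1]$ that is eventually zero and takes at most $n$ nonzero values. Its \emph{corners} are the integers $c$ with $X(c)>X(c+1)$, and there are at most $n$ of them. For any $f\colon\mathbb Z\to[0,1]$ that is eventually zero, put
\[
\widehat f(\lambda,J)=\max_{j\le J}\bigl(f(j)-\lambda(J-j)\bigr),\qquad
\Phi(f)=\int_{1/h}^1\sum_{J\ge0}\widehat f(\lambda,J)\,\frac{d\lambda}\lambda.
\]
The functional $\Phi$ is finite and monotone.

\begin{lemma}\label{lem:coin}
Let $X_0,X_1$ be discrete profiles, let $p_0,p_1\ge0$ have sum $1$, and put
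\[
Z_0(j)=p_0X_0(j)+p_1X_1(j-1),\qquad Z_1(j)=p_0X_0(j-1)+p_1X_1(j).
\]
Then $\sum_ip_i\Phi(Z_i)\le\sum_ip_i\Phi(X_i)+40n^2$.
\end{lemma}

\begin{proof}
If some $p_i$ equals $1$, then $Z_i=X_i$ and there is nothing to prove. Otherwise let $K=2/(p_0p_1)$. Fix $\lambda$ and $J$, and for $y\le J$ put
\[
Y_i(y)=X_i(y)-\lambda(J-y)-\widehat{X_i}(\lambda,J)\le0.
\]
Let $z_i$ be the largest point at which $Y_i$ vanishes. Call $c\le J$ \emph{critical} for $i$ if $Y_i(c)>-K\lambda$ and $c$ is either $J$ or a corner of $X_i$. Moving to the right up to the next corner, or up to $J$ if that comes first, preserves $X_i$ and increases $Y_i$ at each step. In particular $z_i$ is critical. Let
\[
\omega_i=\max\{|X_i(c)-X_i(z_i)|\;:\;c\text{ is critical for }i\}.
\]
By the same observation, $|X_i(y)-X_i(z_i)|\le\omega_i$ whenever $Y_i(y)>-K\lambda$. Equivalently,
\begin{equation}\label{eq:linear}
Y_i(y)>-K\lambda\quad\Longrightarrow\quad|Y_i(y)-\lambda(y-z_i)|\le\omega_i.
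\end{equation}

\begin{claim}\label{cl:pointwise}
The difference $E=\sum_ip_i\widehat{Z_i}(\lambda,J)-\sum_ip_i\widehat{X_i}(\lambda,J)$ satisfies
\[
E\le2p_0p_1\bigl(\min\{\lambda,\omega_0\}+\min\{\lambda,\omega_1\}\bigr).
\]
\end{claim}

\begin{proof}[Proof of Claim]
Let $j_i\le J$ attain the maximum that defines $\widehat{Z_i}(\lambda,J)$. Expanding the definitions gives
\[
E=p_0^2\,Y_0(j_0)+p_1^2\,Y_1(j_1)+p_0p_1\bigl(Y_0(j_1-1)+Y_1(j_0-1)+2\lambda\bigr).
\]
So $E\le2p_0p_1\lambda$, which suffices if some $\omega_i$ is at least $\lambda$. Each of $p_0^2K$, $p_1^2K$ and $p_0p_1K$ is at least $2p_0p_1$. Hence $E\le0$ if one of the four displayed values of $Y_0,Y_1$ is at most $-K\lambda$.

In the remaining case, \eqref{eq:linear} applies to all four values, and $\omega_0,\omega_1<\lambda$. From $0\ge Y_i(j_i)\ge\lambda(j_i-z_i)-\omega_i$ we get $j_i\le z_i$. Therefore
\[
Y_0(j_1-1)+Y_1(j_0-1)+2\lambda\le\lambda(j_0+j_1-z_0-z_1)+\omega_0+\omega_1\le\omega_0+\omega_1,
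\]
and $E\le p_0p_1(\omega_0+\omega_1)$.
\end{proof}

\begin{claim}\label{cl:integral}
Regarded as a function of $\lambda$ and $J$, each $\omega_i$ satisfies
\[
\int_{1/h}^1\sum_{J\ge0}\min\{\lambda,\omega_i\}\,\frac{d\lambda}\lambda\le5Kn^2.
\]
\end{claim}

\begin{proof}[Proof of Claim]
We drop the index $i$. If $\omega>0$, then $\omega=X(c)-X(c')$ for two critical points $c<c'$, one of which is $z$. The point $c$ is a corner. Both values of $Y$ lie in $(-K\lambda,0]$, so
\begin{equation}\label{eq:tie}
\bigl|\omega/\lambda-(c'-c)\bigr|<K.
\end{equation}
We distinguish two cases.
\begin{enumerate}
\item Suppose that $c'<J$. Then both points are corners, and there are at most $n^2$ choices for $z$ and the other point. Fix one choice, which also fixes $\omega$. From $Y(J)\le Y(z)$ we get $0<\lambda(J-z)\le1$. So for each $\lambda$, at most $1/\lambda$ values of $J$ occur. Substituting $u=\omega/\lambda$ and using~\eqref{eq:tie}, this choice contributes at most
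\[
\int_{u>0,\ |u-(c'-c)|<K}\min\{1,u\}\,\frac{du}u\le2K.
\]
\item Suppose that $c'=J$. There are at most $n^2$ choices for the corner $c$ and the value $X(J)<X(c)$. Fix one choice, which again fixes $\omega$. For each $\lambda$, at most $2K+1\le3K$ values of $J$ satisfy~\eqref{eq:tie}, and each adds at most $\lambda$ to the sum. So this choice contributes at most $3K$.\qedhere
\end{enumerate}
\end{proof}

We sum Claim~\ref{cl:pointwise} over $J$ and integrate against $d\lambda/\lambda$. By Claim~\ref{cl:integral}, the total is at most $2p_0p_1\cdot10Kn^2=40n^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
A leaf is determined by the set of levels at which its branch has a discrepancy. This gives the bound on the size.

Let $X_w(j)=\res_w(S_w(j))$. By Proposition~\ref{prop:res}(1), this is a discrete profile for every outcome of the random choices. If $w$ prefers $w.i$, Proposition~\ref{prop:res}(2) gives $X_w\le Z_i$, where $Z_i$ is formed from $X_{w.0}$ and $X_{w.1}$ with weights $p_{w.0}$ and $p_{w.1}$. The choice at $w$ is independent of these two profiles. Lemma~\ref{lem:coin} thus yields
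\[
\mathbb E\,\Phi(X_w)\le\sum_ip_{w.i}\,\mathbb E\,\Phi(X_{w.i})+40n^2.
\]

At a leaf $l$ we have $X_l(j)=0$ for $j\ge0$. So $\sum_{J\ge0}\widehat{X_l}(\lambda,J)\le1/\lambda$, and $\Phi(X_l)\le h$. By induction, $\mathbb E\,\Phi(X_\rt)\le41n^2h$. On the other hand, $\widehat{X_\rt}(\lambda,j)\ge X_\rt(J)$ for $0\le j\le J$, so
\[
\Phi(X_\rt)\ge(J+1)\,X_\rt(J)\ln h.
\]
If $S_\rt(J)$ is not a counterexample, then $X_\rt(J)\ge\varepsilon$ by Proposition~\ref{prop:res}(3). Markov's inequality now gives the stated probability.

For the last assertion, take $J=\lceil123\,n^2h/(\varepsilon\ln h)\rceil$. For large $h$ we have $J\le h$, and the size is at most $(eh/J)^J=2^{O(h\log\log h/\log h)}$.
\end{proof}

\begin{remark}
For fixed $n$ and $\varepsilon$, the number $O(h/\log h)$ of discrepancies cannot be improved in general. In the example of Lemma~\ref{lem:lower}, consider the run that always sends the larger state to the preferred child. It fails only on branches with at least $k$ discrepancies in every block. So $S_\rt(J)$ is never a counterexample when $J<kB$.
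\end{remark}

\subparagraph{Trees of arbitrary shape}
Our upper bounds allow any distribution $\mu$. This lets us replace the height by the logarithm of the size.

\begin{lemma}\label{lem:balance}
For every run system of width $n$ with $N\ge2$ leaves, there is a run system of width $n^3$ and height $O(\log N)$ with the following properties. Its leaves include the old ones, and it has the same distribution $\mu$ and the same failure sets. Its tree depends only on the old tree $\U$.
\end{lemma}

\begin{proof}
Write the state of each node other than the root on the edge above it. Every inner node then imposes a constraint on its incident edges. At the root, this constraint says that a suitable root state exists.

A \emph{piece} is a connected set of nodes, and its \emph{boundary} is the set of edges with exactly one end in it. Starting from $\U$, we repeatedly split a piece in two by deleting an edge inside it, until all pieces are singletons.
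\begin{enumerate}
\item If a piece has at most two boundary edges, we delete an edge that leaves at most $\frac34$ of its nodes on each side. Such an edge exists because all degrees are at most three. Both parts have at most three boundary edges.
\item If a piece has three boundary edges, the paths between them meet in a single node $x$ of the piece. We delete, one after another, the edges at $x$ that lie inside the piece. Each deletion splits off a part with two boundary edges, and leaves a part that contains $x$ and has three. After at most three deletions the latter part is $\{x\}$.
\end{enumerate}
Along any chain of splits, the first rule is used at least once in every four steps. So the pieces form a binary tree of height $O(\log N)$, whose leaves are the singletons.

The states of a piece are the labellings of its boundary. For a singleton we keep only the labellings that satisfy its constraint, if it has one. The relation at a split piece requires its labelling and those of its two parts to agree on common edges. Runs of the new system therefore correspond to labellings of all edges that satisfy all constraints. We identify each old leaf with its singleton, and keep its probability and its good states. The other singletons have probability zero, and all their states are good. The failure sets are then unchanged.
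\end{proof}

\begin{corollary}\label{cor:size}
Fix $n$ and $\varepsilon>0$, and let $N\to\infty$. Consider a run system of width $n$ and defect at least $\varepsilon$, with at most $N$ leaves.
\begin{enumerate}
\item It has a counterexample of size $N^{O(1/\log\log N)}$.
\item There is a random set of $N^{O(\log\log\log N/\log\log N)}$ leaves that is a counterexample with probability at least $\frac23$, and whose distribution depends on the system only through $\U$ and $\mu$.
\end{enumerate}
Both statements hold for finite labelled trees and deadlock-free automata with $n$ states. For these, the first bound is tight up to the constant in the exponent when $n\ge3$ and $\varepsilon\le\frac12$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:balance}, and let $h=\Theta(\log N)$ bound the new height. Then use Proposition~\ref{prop:upper} with $\eta=h^{-1/2}$, and Theorem~\ref{thm:search}. The added leaves can be discarded, as no run fails there. Lemma~\ref{lem:translate} transfers both statements to automata. Tightness is Theorem~\ref{thm:main} for height $\lfloor\log N\rfloor$.
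\end{proof}

\subparagraph{Testing read-once formulas}
A \emph{read-once formula} with binary gates over a finite alphabet $\Gamma$ is a finite binary tree with a distinct variable at each leaf and a function $\Gamma^2\to\Gamma$ at each inner node, together with a set of accepted output values. As in~\cite{FGL}, a tester knows the formula and queries the values of an assignment. A \emph{one-sided $\varepsilon$-tester} always accepts satisfying assignments. It rejects with probability at least $\frac23$ if the assignment differs from every satisfying one in at least an $\varepsilon$ fraction of the variables.

\begin{corollary}\label{cor:formulas}
Fix $\Gamma$ and $0<\varepsilon<1$. Every read-once formula with binary gates over $\Gamma$ and at most $N$ variables has a non-adaptive one-sided $\varepsilon$-tester with
\[
N^{O(\log\log\log N/\log\log N)}
\]
queries. If $|\Gamma|\ge3$, then for all large $N$ there is such a formula for which every one-sided $\varepsilon$-tester, even an adaptive one, needs $N^{\Omega(1/\log\log N)}$ queries.
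\end{corollary}

\begin{proof}
We may assume that the formula is satisfiable. Together with an assignment it defines a run system. The states are the letters, restricted at the root to the accepted ones, and the relations are the graphs of the gates. The only good state at a leaf is its assigned value, and $\mu$ is uniform. The defect is the relative Hamming distance to the satisfying assignments. A counterexample is a set of variables on which no satisfying assignment agrees with the given one. The tester queries the set of Corollary~\ref{cor:size}(2), and rejects iff that set is a counterexample.

Conversely, a one-sided tester can reject only after reading a counterexample. Otherwise it would reject some satisfying assignment with positive probability. It is therefore enough to adapt Lemma~\ref{lem:lower}.

Let $\{0,1,2\}\subseteq\Gamma$, and let all gates read further letters as $2$. Put $h=\lfloor\log N\rfloor$, $m=\lceil\log(h/(1-\varepsilon))\rceil$ and $B=\lfloor h/m\rfloor$. A \emph{block} is a complete formula of depth $m$. Its top gate returns $1$ if $x+y\ge2$ and $0$ otherwise, and its other gates are $\min\{2,x+y\}$. So a block returns $0$ iff its $2^m$ inputs sum to at most $1$. Compose $B$ layers of blocks, and accept the output $0$.

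A block that returns $0$ has at least $2^m-1$ inputs equal to $0$. The assignment with all values $1$ is therefore at distance at least $(1-2^{-m})^B\ge1-B2^{-m}\ge\varepsilon$ from every satisfying assignment. Now let $|S|<2^B$, and assign $1$ on $S$ and $0$ elsewhere. On inputs in $\{0,1\}$, a block returns $1$ only if at least two inputs are $1$. An output of $1$ at the root would thus need $2^B$ variables equal to $1$. So this assignment is satisfying, and $S$ is not a counterexample. Finally, $2^B=N^{\Omega(1/\log\log N)}$.
\end{proof}

\section{Conclusion}

For a nondeterministic automaton, a large defect need not be visible on any bounded number of branches. Under the averaging lifting it is nevertheless visible on very few. For a fixed automaton and a fixed defect, $N^{O(1/\log\log N)}$ of the $N$ branches of a finite tree prove that it is rejected, and three states already force this order of growth. Theorem~\ref{thm:main} also locates the limits of the phenomenon. The worst-case size is $2^{o(h)}$ exactly when $n=o(\log(1+h/\log(1/\varepsilon)))$.

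\subparagraph{Future work}
Our bounds on the size of counterexamples match, but our sampler loses a factor $\log\log h$ in the exponent. We do not know whether a sampler that inspects the transitions can avoid this loss. It would also be interesting to know which other distance liftings admit small counterexamples. Some restriction is necessary. For $\mathsf f=\max$ every rejected tree has defect $1$, and the parity example then needs all of its branches.

\begin{thebibliography}{10}

\bibitem{MBGK}
A.~Moyasari, H.~Beohar, C.~Grellois and C.~Kupke.
Tree automata acceptance up to measurable defect.
arXiv:2605.27192, 2026.

\bibitem{CHS}
A.~Carayol, A.~Haddad and O.~Serre.
Qualitative tree languages.
In \emph{Proc.\ LICS}, 2011.

\bibitem{HKD}
T.~Han, J.-P.~Katoen and B.~Damman.
Counterexample generation in probabilistic model checking.
\emph{IEEE Transactions on Software Engineering} 35(2), 2009.

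\bibitem{AKNS}
N.~Alon, M.~Krivelevich, I.~Newman and M.~Szegedy.
Regular languages are testable with a constant number of queries.
\emph{SIAM Journal on Computing} 30(6), 2001.

\bibitem{Newman}
I.~Newman.
Testing membership in languages that have small width branching programs.
\emph{SIAM Journal on Computing} 31(5), 2002.

\bibitem{MdR}
F.~Magniez and M.~de Rougemont.
Property testing of regular tree languages.
\emph{Algorithmica} 49(2), 2007.

\bibitem{FGL}
E.~Fischer, Y.~Goldhirsh and O.~Lachish.
Testing formula satisfaction.
In \emph{Proc.\ SWAT}, LNCS 7357, pages 376--387, 2012. Full version: arXiv:1204.3413.

\bibitem{HG}
W.~D.~Harvey and M.~L.~Ginsberg.
Limited discrepancy search.
In \emph{Proc.\ IJCAI}, 1995.

\bibitem{ELS}
J.~Esparza, M.~Luttenberger and M.~Schlund.
A brief history of Strahler numbers.
In \emph{Proc.\ LATA}, 2014.

\bibitem{Brent}
R.~P.~Brent.
The parallel evaluation of general arithmetic expressions.
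\emph{Journal of the ACM} 21(2), 1974.

\end{thebibliography}

\end{document}
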